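# A spectral coarse space for counting the negative eigenvalues of the indefinite Helmholtz problem in piecewise smooth media

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $H_k$-GenEO preconditioner needs all negative eigenvalues of indefinite local problems, and its theory involves the distance from $k^2$ to the spectrum. Both are questions about inertia. They are normally answered by a factorisation, which for $n$ unknowns costs $O(n^{3/2})$ operations in two dimensions and $O(n^2)$ in three. We treat piecewise smooth coefficients and elements of high fixed degree, with about $k^\varepsilon$ elements per wavelength. In exact arithmetic, a randomised algorithm counts the negative eigenvalues of the Helmholtz matrix in $n^{1+O(\varepsilon)}$ and $n^{4/3+O(\varepsilon)}$ operations respectively. The count is exact unless $k^2$ lies within $k^{-M}$ of an eigenvalue, where $M$ is arbitrary but fixed.

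As a consequence, suppose the coefficient is smooth on each closed piece of a polygonal partition of a polygon. Then for every $j$ the $j$-th Dirichlet eigenvalue can be computed to accuracy $j^{-M}$ in $O(j^{1+\varepsilon})$ operations. With high probability, the first $j$ eigenvalues can be computed in $O(j^{3/2+\varepsilon})$ operations. No gap condition and no condition on the rays is needed. These algorithms use the finite termination of the Lanczos process. For quasi-uniform meshes and most $k$, a second counting algorithm of the same cost avoids it and tolerates inexact coarse products.

**MSC Classes:** 65N25, 65N55, 65F15, 65Y20

## 1 Introduction

We study the indefinite Helmholtz operator

$$L-k^2,\qquad Lu=-\operatorname{div}(A\nabla u), \tag{1.1}$$

on a Lipschitz polygon or polyhedron $\Omega\subset\mathbb R^d$, $d=2,3$, for large wavenumbers $k$. Its finite element matrix $\mathbf B=\mathbf A-k^2\mathbf S$ is symmetric, of order $n$, and has of the order of $k^d$ negative eigenvalues. We ask what it costs to find their number exactly. This number decides whether an eigensolver has missed a mode. Combined with bisection, it also gives the eigenvalue of any prescribed index.

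**Aim of the paper and literature review.** Dolean, Fry, Graham and Langer [1] adapted the GenEO coarse space [2] to (1.1) by putting the indefinite form on the left of the local eigenproblems. Their $H_k$-GenEO space must contain every negative local mode. Their convergence condition $(1+C_{\rm stab})^2k^2\lesssim\tau$ on the eigenvalue tolerance $\tau$ contains a stability constant governed by the eigenvalues next to $k^2$; see also the recent development [3]. The subdomains for the eigenproblems may span many wavelengths, so verifying either requirement is itself a high-frequency spectral problem.

The standard answer is to read the inertia from a symmetric factorisation [4]. Nested dissection [5] does this in $O(n^{3/2})$ operations for $d=2$ and $O(n^2)$ for $d=3$. The known alternatives do not give a faster exact count in our setting:

- Stochastic eigenvalue counts [6] are approximate.
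- Spectrum slicing with hierarchical matrices [7] needs small ranks, which fail at high frequency [8].
- Butterfly-compressed factorisations [9] perform well, but come without a guarantee on the inertia.
- For $A=I$ on smooth star-shaped domains, the methods of [10, 11] obtain a whole window of eigenvalues from dense matrices of order $k^{d-1}$, at cost $k^{3d-3}$.

We know of no earlier algorithm for variable coefficients that provably counts faster than a factorisation.

**The main results of this paper.** We assume that $A$ is smooth away from a set of codimension one. The elements have a large fixed degree and size about $k^{-1-\varepsilon}$. Operations are counted in exact arithmetic, the algorithms are randomised, and $M$ is arbitrary but fixed.

- The negative eigenvalues of $\mathbf B$ can be counted in $k^{2d-2+O(\varepsilon)}$ operations. The count is exact unless $k^2$ is within $k^{-M}$ of an eigenvalue. At the same cost we obtain any eigenvalue of size $k^2$ from its index, to accuracy $k^{-M}$ (Theorem 3.1).
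- With high probability, all eigenvalues in $[k^2,4k^2]$ can be found to that accuracy in $k^{2d-1+O(\varepsilon)}$ operations (Theorem 3.1). In three dimensions this is $n^{5/3+O(\varepsilon)}$, below the cost of one classical nested dissection factorisation.
- For polygons with polygonal interfaces, the $j$-th eigenvalue of the differential operator costs $O(j^{1+\varepsilon})$ operations, and the first $j$ cost $O(j^{3/2+\varepsilon})$ (Corollary 3.3).
- On quasi-uniform meshes and for most $k$, the count can be obtained with high probability from polynomial filters alone, and it then tolerates inexact coarse products (Theorem 3.2).

Fast matrix multiplication would bring nested dissection down to the first of these bounds only if its exponent were 2.

As in [1], we sort local modes by the signed eigenvalue of the indefinite operator and join them with a partition of unity. Modes that are clearly negative are never assembled. Each contributes an explicit real number to the count. The undecided modes span a coarse space of dimension $k^{d-1+O(\varepsilon)}$, and a trace over that space supplies the rest (Proposition 3.5). The coarse matrix is not sparse. However, its entries can be integrated on a few slices of each subdomain, so it can be applied in $k^{d-1+O(\varepsilon)}$ operations (Proposition 3.7).

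Several ideas are borrowed. Splitting a count into a smooth part and a correction recalls Turing's method [12]. A semiclassical reduction to dimension $k^{d-1}$ appears in [13]. Oscillatory coarse functions are used in [14], and phase-space selection of basis functions in [15]. Eikonal phases and subdomains that shrink towards the boundary come from spectral asymptotics [16, 17]. We also use the butterfly algorithm [18], multilevel trace estimation [19], a Wegner-type average [20], and the detection of spurious eigenvalues by comparing two spectra [21]. The new points are the counting formula with negligible remainder, the quadrature on slices, and the resulting complexity bounds.

The results are asymptotic. We do not treat the general $L^\infty$ coefficients of [1], and our constants depend on the contrast and may be very large. Theorem 3.1 should not be read as a floating-point result, and Theorem 3.2 is not a complete rounding error analysis. We compute no eigenvectors and report no experiments.

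## 2 Useful background

### 2.1 Problem formulation and discretisation

Let $\operatorname{diam}\Omega\le1$. Functions are complex-valued, and $(\cdot,\cdot)$ is the $L^2$ inner product. Put

$$a(u,v)=(A\nabla u,\nabla v),\qquad b(u,v)=a(u,v)-k^2(u,v),\qquad E=k^2 .$$

**Assumption 2.1.** The matrix $A$ is real symmetric, with $I\le A\le a_{\max}I$. There is a closed set $\Sigma$ with $\partial\Omega\subset\Sigma\subset\overline\Omega$ such that, with $\rho=\operatorname{dist}(\cdot,\Sigma)$,

$$|\{x\in\mathbb R^d:\rho(x)<t\}|\le Ct\quad(0<t\le1),\qquad |\nabla^rA|\le C_r\rho^{-r}\ \text{ in }\Omega\setminus\Sigma\quad(r\ge1).$$

This allows jumps across Lipschitz interfaces, with arbitrary corners and junctions.

Fix $0<\varepsilon\le1/10$ and $\beta\ge2$. Let $K$ be a large reference wavenumber, and let $R$ be the power of two with $K^\varepsilon\le R<2K^\varepsilon$. Throughout, $K/2\le k\le5K/2$.

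**Assumption 2.2.** The simplicial mesh is conforming and shape regular, and the following hold.

1. Every element satisfies $K^{-\beta}\le h_T\le h:=(KR)^{-1}$.
2. If $\operatorname{dist}(T,\Sigma)\ge1/K$, then $h_T\ge ch$.
3. A ball of radius $1/K$ meets at most $CR^{d+1}$ elements.

We call the mesh quasi-uniform if $h_T\ge ch$ for all $T$.

Let $V^h$ be the Lagrange space of degree $p$, with zero values imposed at any chosen set of boundary nodes. Its dimension is $n=K^{d+O(\varepsilon)}$, and $I_h$ denotes nodal interpolation. Let $\lambda_{h,1}\le\lambda_{h,2}\le\cdots$ be the eigenvalues of the stiffness and mass pencil $(\mathbf A,\mathbf S)$. Then

$$\mathcal N(E):=\#\{j:\lambda_{h,j}<E\}$$

is the number of negative eigenvalues of $\mathbf B$.

The input consists of the mesh, $\mathbf A$ and $\mathbf S$. We charge unit cost for real arithmetic, comparisons, rounding to an integer, elementary functions and uniform random numbers. We also charge unit cost for a point value of $\rho$ or of a derivative of $A$.

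**Notation.** Constants $C,c$ do not depend on $K$, $k$ or the subdomain. The exponent in $R^{O(1)}$ is absolute. The exponent in $K^{O(1)}$ may depend on $\beta$ and $M$, but not on $p$ or on the orders of our expansions and quadrature rules.

A quantity is *negligible* if, for any prescribed $N$, it is $O(K^{-N})$ once $p$ and these orders are large enough, independently of $K$. We write $\simeq$ for equality up to a negligible error. Negligibility survives square roots and multiplication by $K^{O(1)}$. Only finitely many derivative orders $r$ are ever used, and $K$ is always taken sufficiently large.

We often use the following form of integration by parts. Let $D$ be a vector field with bounded derivatives, and suppose $|D\Psi|\ge t$ and $\|D\Psi\|_{C^r}\le Ct$. Then, for compactly supported or periodic integrands on a unit cube,

$$\Big|\int f e^{i\Psi}\Big|\le C\,t^{-r}\|f\|_{C^r}. \tag{2.1}$$

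### 2.2 Abstract spectral tools

**Lemma 2.3.** Let $\mathbf F$ be Hermitian of order $m$, with $m,\|\mathbf F\|\le K^{O(1)}$. With probability one, all its eigenvalues can be computed, with multiplicities and with negligible error, from $m$ products with $\mathbf F$ and $O(m^2\log K)$ further operations.

*Proof.* Add a negligible random real diagonal matrix. The discriminant of the characteristic polynomial is a non-zero polynomial in the added entries, so the spectrum is almost surely simple. A random starting vector is then almost surely cyclic. Hence $m$ Lanczos steps give a unitarily similar tridiagonal matrix, to which we apply Sturm bisection. ∎

**Lemma 2.4.** Let $F$ be self-adjoint on a finite-dimensional space. Let $x_1,\dots,x_r$ have Gram matrix at least $\frac12I$, and suppose $\|(F-t_i)x_i\|\le\eta$. Then $F$ has at least $r$ eigenvalues within $2\sqrt r\,\eta$ of the set $\{t_1,\dots,t_r\}$.

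*Proof.* Let $\Pi$ be the spectral projector for that neighbourhood. Then $\|(I-\Pi)x_i\|\le1/(2\sqrt r)$. For $x=\sum c_ix_i\ne0$ this gives $\|(I-\Pi)x\|\le|c|/2<\|x\|$. Thus $\Pi$ is injective on the span of the $x_i$. ∎

### 2.3 Domain decomposition

Take a Whitney decomposition of $\Omega\setminus\Sigma$ into dyadic cubes. Cut each into $R^d$ equal cubes, and discard those of side less than $R/K$. We call the remaining cubes *cores*.

A *box* $Q$ is concentric with a core and three times as long. Write $x_Q$ for its centre, $\ell=\ell_Q$ for its side and $\kappa=\kappa_Q=K\ell_Q$. On $Q$ we use the coordinate

$$y=(x-x_Q)/\ell\in\mathbb T:=[-\tfrac12,\tfrac12]^d,$$

and $C^r$ norms refer to $y$. A box is *large* if $\kappa\ge R^7$, and *small* otherwise.

We have $\ell_Q\asymp\rho/R$ on $Q$. Each box meets boundedly many others, all of comparable size. By Assumption 2.1 there are $O(R\ell^{1-d})$ boxes of side $\ell$. Therefore

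$$R\le\kappa_Q\le K,\qquad \sum_Q\kappa_Q^{d-1}\le CK^{d-1}R\log K,\qquad \sum_Q\kappa_Q^d\le CK^d . \tag{2.2}$$

Let $0\le\tilde\chi_Q\le1$ be a fixed smooth bump in $y$, equal to one on the core and supported in $[-\frac14,\frac14]^d$. Let $\tilde\chi_0=\prod_Q(1-\tilde\chi_Q)$. Normalising gives smooth functions with

$$\chi_0^2+\sum_Q\chi_Q^2=1 .$$

Their $C^r$ norms are bounded on every box, and $\rho\le CR^2/K$ on $\Omega\cap\operatorname{supp}\chi_0$.

Define $\omega_0=(R/K)\chi_0^2+\sum_Q\ell_Q\chi_Q^2$. Let $\omega=(h_T/h)^2\omega_0$ on the elements with $\operatorname{dist}(T,\Sigma)<1/K$, and $\omega=\omega_0$ elsewhere. The former elements meet no box. Then

$$\omega_0\asymp R/K+\rho/R,\qquad \omega\asymp\ell_Q\ \text{ and }\ \|\omega\|_{C^r}\le C\ell_Q\ \text{ on }Q .$$

For $w\in\{1,\omega\}$ put $\langle u,v\rangle_w=(w^{-1}u,v)$. Let $\mathbf S_w$ be its mass matrix and $P_w$ the orthogonal projection onto $V^h$. Define $\mathcal B_w$ on $V^h$, and its differential counterpart $\mathcal P_w$, by

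$$\langle\mathcal B_wu,v\rangle_w=K^{-1}b(u,v),\qquad \mathcal P_w=K^{-1}w\,(L-k^2).$$

By Sylvester's law, $\mathcal B_w$ has $\mathcal N(E)$ negative eigenvalues for either weight. The elementwise inverse inequality gives

$$\|\mathcal B_\omega u\|_\omega\le CKR^2\Big(\max_{\operatorname{supp}u}\omega_0\Big)\|u\|_\omega . \tag{2.3}$$

After diagonal scaling, $\mathbf S_w$ has bounded condition number. So $\lceil\log^2K\rceil$ Richardson steps invert it with an error smaller than every power of $K^{-1}$. Up to such errors,

$$P_w\text{ and }\mathcal B_w\text{ enlarge supports by at most }Ch\log^2K. \tag{2.4}$$

### 2.4 The coarse space

Fix a box. Put $\hat A(y)=A(x_Q+\ell y)$ and $|\xi|_Q^2=A(x_Q)\xi\cdot\xi$. The signed local eigenvalue attached to a frequency $\xi$ is

$$\delta_\xi=(|\xi|_Q^2-k^2\ell^2)/\kappa .$$

**Lemma 2.5 (Local basis).** There are real phases $\phi_\xi(y)=\xi\cdot y+\tilde q(y,\xi)$, independent of $k$ and computable in $O(1)$ operations, with the following properties.

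(i) The function $\tilde q$ vanishes near $\partial\mathbb T$, for $\xi=0$ and for $|\xi|_Q\ge4\kappa$. For $\xi\neq0$,

$$\|\nabla_\xi^s\tilde q(\cdot,\xi)\|_{C^r}\le CR^{-1}|\xi|^{1-s}.$$

(ii) On $[-\frac13,\frac13]^d$,

$$\|\hat A\nabla\phi_\xi\cdot\nabla\phi_\xi-k^2\ell^2-\kappa\delta_\xi\|_{C^r}\le C(1+\kappa|\delta_\xi|/R).$$

(iii) Let $G$ be the Gram matrix of $e_\xi=e^{i\phi_\xi}$, $\xi\in2\pi\mathbb Z^d$. The functions

$$\varphi_\xi=\sum_{\xi'}(G^{-1/2})_{\xi'\xi}\,e_{\xi'}$$

form an orthonormal basis of $L^2(\mathbb T)$, and $\varphi_\xi=a_\xi e_\xi$ with $\|a_\xi\|_{C^r}\le C$.

*Proof.* Let $J=\lceil2/\varepsilon\rceil$ and $v=A(x_Q)\xi$. We seek $q=q_2+\dots+q_J$, with $q_j$ a homogeneous polynomial of degree $j$ in $y$. The Taylor terms of degree $j\ge1$ in $\hat A(\xi+\nabla q)\cdot(\xi+\nabla q)$ have the form $2v\cdot\nabla q_{j+1}+r_j$, where $r_j$ involves only $q_2,\dots,q_j$. For $j<J$ they vanish if we set

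$$q_{j+1}(y)=-\frac12\int_0^{\xi\cdot y/|\xi|_Q^2}r_j(y-tv)\,dt .$$

The derivatives of $\hat A$ of order $j$ are $O(R^{-j})$. By induction, $q_{j+1}$ is smooth and homogeneous of degree one in $\xi\ne0$, and is $O(R^{-j}|\xi|)$. Hence

$$\hat A(\xi+\nabla q)\cdot(\xi+\nabla q)=|\xi|_Q^2+O(R^{-J}|\xi|^2)\quad\text{in }C^r .$$

Put $\tilde q=\vartheta_1(y)\vartheta_2(|\xi|_Q/\kappa)\,q$. Here $\vartheta_1=1$ on $[-\frac13,\frac13]^d$ and vanishes near $\partial\mathbb T$, while $\vartheta_2=1$ on $[0,3]$ and vanishes on $[4,\infty)$. This gives (i).

For $|\xi|_Q\le3\kappa$, (ii) follows from $R^{-J}\kappa^2\le1$. For $|\xi|_Q>3\kappa$, the error is $O(|\xi|^2/R)$ and $|\xi|^2\le C\kappa\delta_\xi$, so (ii) holds again.

Let $\xi\ne\xi'$, and let $D$ be the unit derivative in the direction $\xi-\xi'$. By (i),

$$D(\phi_\xi-\phi_{\xi'})=|\xi-\xi'|\,g,\qquad \|g-1\|_{C^r}\le C/R .$$

Integrate by parts $r\ge1$ times on the torus. Every resulting term contains a derivative of $g$, so $|G_{\xi'\xi}|\le CR^{-1}|\xi-\xi'|^{-r}$. Also $G_{\xi\xi}=1$.

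Consider the Banach algebra of matrices whose row and column sums, weighted by $(1+|\xi-\xi'|)^r$, are bounded. In this algebra $G-I=O(1/R)$. So $G^{-1/2}$ is given there by the binomial series and has bounded norm. This bounds

$$a_\xi=\sum_{\xi'}(G^{-1/2})_{\xi'\xi}\,e^{i(\phi_{\xi'}-\phi_\xi)}$$

in $C^r$.

Finally, the map $c\mapsto\sum c_\xi e_\xi$ is injective because $G$ is invertible. It differs from Fourier synthesis by an operator of finite rank, so it has index zero and is onto. The orthonormal system $(\varphi_\xi)$ is therefore complete. ∎

We use two kinds of functions, called *atoms*.

- A *wave atom* is $\psi_\alpha=\ell^{-d/2}\chi_Q\varphi_\xi$, with $\alpha=(Q,\xi)$ and $\delta_\alpha=\delta_\xi$. It is *resolved* if $|\xi|\le\kappa R^{1/2}$.
- A *polynomial atom* of $\chi\in\{\chi_0,\chi_Q\}$ is $\chi q$. Here $T$ is an element meeting $\operatorname{supp}\chi$, and $q$ belongs to an orthonormal polynomial basis of $L^2(T)$ ordered by degree.

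Each of the following two families is a Parseval frame, meaning that $\|f\|^2=\sum|(f,\psi_\alpha)|^2$ for all $f\in L^2(\Omega)$:

- $\mathcal F_1$ consists of all wave atoms and the polynomial atoms of $\chi_0$.
- $\mathcal F_2$ consists of the wave atoms of large boxes, and the polynomial atoms of $\chi_0$ and of the small boxes.

For $v\in V^h$, Taylor expansion of $\chi w^{-1/2}$ to degree $p$ on each element shows that

$$\sum_{\text{polynomial atoms of degree}>2p}|(w^{-1/2}v,\psi_\alpha)|^2\simeq0\qquad\text{if }\|v\|_w=1 . \tag{2.5}$$

**Definition 2.6.** The *inner set* $\mathcal I\subset\mathcal F_1$ consists of the wave atoms with $|\delta_\alpha|\le R$ and the polynomial atoms of degree at most $2p$. The *outer set* $\mathcal O\subset\mathcal F_2$ consists of the wave atoms with $|\delta_\alpha|\le R^5$ and the polynomial atoms of degree at most $2p$. For $\mathcal J\in\{\mathcal I,\mathcal O\}$, put

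$$Z_{\mathcal J}c=P_w\sum_{\alpha\in\mathcal J}c_\alpha w^{1/2}\psi_\alpha .$$

The coarse space is the range of $Z_{\mathcal O}$.

With respect to $\langle\cdot,\cdot\rangle_w$, we have $(Z_{\mathcal J}^*v)_\alpha=(w^{-1/2}v,\psi_\alpha)$, and so $\|Z_{\mathcal J}\|\le1$. The selected frequencies lie in shells of thickness $O(R^5)$. The polynomial atoms lie in $\{\rho\le CR^8/K\}$. By (2.2) and Assumption 2.2,

$$m:=|\mathcal I|+|\mathcal O|\le K^{d-1}R^{O(1)} .$$

The *local part of the count* is

$$\mathcal N_{\rm loc}=\sum_{\text{wave atoms with }\delta_\alpha<-R}\|\psi_\alpha\|^2 .$$

Finally, let $f=a\,e_\xi$ with $\operatorname{supp}a\subset\operatorname{supp}\chi_Q$, $\|a\|_{C^r}\le CK^{O(1)}$ and $|\xi|\le\kappa R^{1/2}$. Then $\|f-I_hf\|_{H^1}\le CK^{O(1)}R^{-p/2}$. By the inverse inequality, $P_wf\simeq f$ in $H^1$, and hence $\mathcal B_wP_wf\simeq P_w\mathcal P_wf$. Since $\mathcal P_wf$ has the same form as $f$,

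$$\mathcal B_w^jP_wf\simeq\mathcal P_w^jf\qquad(j=0,1,2). \tag{2.6}$$

## 3 Statement of the main result and theoretical tools

We first state the results, and then develop the two tools on which they rest.

**Theorem 3.1 (Counts and indexed eigenvalues).** Let Assumptions 2.1 and 2.2 hold, and let $M\ge1$. There are an absolute constant $C_0$ and a degree $p_0=p_0(d,\varepsilon,\beta,M)$ with the following property. For fixed $p\ge p_0$ and large $K$, each task below takes $O(K^{2d-2+C_0\varepsilon})$ operations in exact arithmetic.

(a) Given $E\in[K^2,4K^2]$, find, with probability one, an integer $\nu$ such that

$$\mathcal N(E-K^{-M})\le\nu\le\mathcal N(E+K^{-M}).$$

(b) Given $j$ with $\lambda_{h,j}\in[K^2,4K^2]$, find $\lambda_{h,j}$ to within $K^{-M}$, with probability one.

(c) Given $E\in[K^2,4K^2]$, find all $\lambda_{h,j}\in[E,E+K]$ to within $K^{-M}$, together with their indices, with probability at least $1-K^{-M}$. The list may also contain neighbouring eigenvalues, correctly indexed.

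In particular, all eigenvalues in $[K^2,4K^2]$ are obtained in $O(K^{2d-1+C_0\varepsilon})$ operations, with failure probability $O(K^{1-M})$.

**Theorem 3.2 (Counting with inexact products).** Under the same hypotheses, let the mesh be quasi-uniform. There is a set $\mathcal E\subset[K^2,4K^2]$ of measure at most $K^{2-\varepsilon}$ such that, for every $E\in[K^2,4K^2]\setminus\mathcal E$, the following holds.

The number $\mathcal N(E)$ can be computed with probability at least $1-K^{-M}$ in $O(K^{2d-2+C_0\varepsilon})$ operations, using Chebyshev recurrences in place of the Lanczos process. This remains true if every product of a coarse matrix with a vector $c$ has an arbitrary error of norm at most $K^{-N_0}|c|$, where $N_0$ is an absolute constant.

Boundary conditions play no role in the proofs. The theorems therefore cover the local forms of $H_k$-GenEO on any subdomain satisfying our assumptions. When such a form is positive on the kernel of the right-hand side of the local eigenproblem, its negative index is the number of negative local eigenvalues [3, Theorem 2.9]. Also, the discrete stability constant equals $\max_j(\lambda_{h,j}+k^2)^{1/2}/|\lambda_{h,j}-k^2|$, so it is determined by the two eigenvalues adjacent to $k^2$.

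**Corollary 3.3.** Let $d=2$, and let $A$ be symmetric, uniformly positive definite, and smooth on the closure of each piece of a fixed partition of $\Omega$ into polygons. Let $\lambda_j$ be the Dirichlet eigenvalues of $L$, and fix $\varepsilon,M>0$. In exact arithmetic:

- For every $j$, $\lambda_j$ can be computed to within $j^{-M}$, with probability one, in $O(j^{1+\varepsilon})$ operations.
- The eigenvalues $\lambda_1,\dots,\lambda_j$ can be computed to within $j^{-M}$, with probability at least $1-j^{-M}$, in $O(j^{3/2+\varepsilon})$ operations.

*Proof.* After scaling, Assumption 2.1 holds with $\Sigma$ the union of the edges. Let $\mathcal V$ be the set of vertices. By bisection, construct a mesh that resolves the partition and has

$$h_T\asymp\min\{h,\ \max\{\operatorname{dist}(T,\mathcal V)/R,\ K^{1-\beta}\}\}.$$

There are $O(R^2\log K)$ elements within $1/K$ of a vertex, so Assumption 2.2 holds. Quadrature gives the matrix entries with negligible error. This is all that Proposition 3.7 below requires.

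Let $v$ be a normalised eigenfunction with eigenvalue at most $5K^2$, and put $r_0=CRK^{1-\beta}$. If $\operatorname{dist}(T,\mathcal V)\ge r_0$, use local regularity for Dirichlet and transmission problems [22, Chapter 4] on a disc of radius $r_T=c\min\{1/K,\operatorname{dist}(T,\mathcal V)\}$. It gives $|v|_{H^{p+1}(T)}\le CK^{O(1)}r_T^{-p}$. Since $h_T\le Cr_T/R$, the interpolation error on these elements is negligible.

By Meyers' estimate [23], $\|v\|_{W^{1,s}}\le CK^2$ for some $s>2$. Nodal interpolation is stable in the $W^{1,s}$ seminorm in two dimensions. So the $H^1$ error on the remaining elements is $O(K^2r_0^{1-2/s})$.

Choose $\beta$ and then $p$ large. The min–max principle gives $0\le\lambda_{h,i}-\lambda_i\le K^{-M'}$ whenever $\lambda_i\le5K^2$, for any prescribed $M'$.

Since $\lambda_j\asymp j$, one of boundedly many values $K^2=2^i$ has $\lambda_j\in[\frac32K^2,3K^2]$. Theorem 3.1(a), applied at $1.1K^2$ and $3.9K^2$, then certifies that $\lambda_{h,j}\in[K^2,4K^2]$, and part (b) applies.

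For the first $j$ eigenvalues, apply part (c) for all dyadic $K^2$ between $j^{1/5}$ and $Cj$, with $M$ replaced by a sufficiently large exponent. Find the remaining low eigenvalues by dense methods on the coarsest of these meshes, at cost $j^{3/5+O(\varepsilon)}$. Finally, rename $\varepsilon$. ∎

### 3.1 Properties of the coarse space

The first lemma says that a global eigenfunction only sees local modes with a similar signed eigenvalue.

**Lemma 3.4 (Localisation).** Let $\mathcal B_\omega u=\mu u$ with $\|u\|_\omega=1$. For $w\in\{1,\omega\}$, put $c_\alpha=(w^{-1/2}u,\psi_\alpha)$.

(i) Let $\alpha$ be a resolved wave atom with $|\mu|+|\delta_\alpha|\ge R$. If $\mu\delta_\alpha\le0$, or $|\mu|\ge R|\delta_\alpha|$, or $|\delta_\alpha|\ge R|\mu|$, then $c_\alpha\simeq0$.

(ii) If $\mu\le\kappa_Q$, then the sum of $|c_\alpha|^2$ over the unresolved wave atoms of $Q$ is negligible.

(iii) If $|\mu|\ge R^4$ and $w=\omega$, then $c_\alpha\simeq0$ for every polynomial atom of $\chi_0$.

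*Proof.* Put $V=-k^2-\mu K/\omega$ and $\tilde b(u,v)=a(u,v)+(Vu,v)$. Then $|\mu|\le K^{O(1)}$, and $\tilde b(u,v)=0$ for all $v\in V^h$.

(i) Write $\delta=\delta_\alpha$. For an amplitude $f$ supported in $\operatorname{supp}\chi_Q$,

$$(\mathcal P_\omega-\mu)(fe_\xi)=(sf+\mathcal Tf)e_\xi,\qquad s=\frac{\omega}{\ell\kappa}\big(\hat A\nabla\phi_\xi\cdot\nabla\phi_\xi-k^2\ell^2\big)-\mu .$$

Here $\mathcal T$ is a differential operator with

$$\|\mathcal Tf\|_{C^r}\le C\,\frac{1+|\xi|}{\kappa}\,\|f\|_{C^{r+2}}\le C\Big(1+\frac{|\delta|}{\kappa}\Big)\|f\|_{C^{r+2}} .$$

By Lemma 2.5(ii), each of the three hypotheses gives $|s|\ge c(|\delta|+|\mu|)$ and $\|s\|_{C^r}\le C(|\delta|+|\mu|)$. Since $\kappa\ge R$, the operator $\mathcal Ts^{-1}$ has norm $O(1/R)$ from $C^{r+2}$ to $C^r$.

Choose $f$ with $fe_\xi=\omega w^{-1/2}\psi_\alpha$, and set

$$z=e_\xi\,s^{-1}\sum_{i<j}(-\mathcal Ts^{-1})^if .$$

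Then $(\mathcal P_\omega-\mu)z=fe_\xi+O(K^{O(1)}R^{-j})$. For large $j$ it follows that

$$c_\alpha\simeq\langle u,(\mathcal P_\omega-\mu)z\rangle_\omega=K^{-1}\tilde b(u,z-I_hz)\simeq0 .$$

(ii) First let $\mu<-C_1\kappa$, with $C_1$ so large that $V\ge K^2$ on $Q$ and the values of $V$ on $Q$ are comparable. Put $\mathcal A(D)=\int_D(A\nabla u\cdot\nabla\bar u+V|u|^2)$.

Let $D\Subset D'\subset Q$ be cubes at distance $c\ell$ from each other's boundary, with a cut-off $\zeta$ between them. On each element, $\zeta^2u-I_h(\zeta^2u)$ has $L^2$ norm at most $C(h/\ell)\|u\|_T$, and its gradient has norm at most $C\ell^{-1}\|u\|_T$. Testing with $I_h(\zeta^2u)$ gives

$$\mathcal A(D)\le C(\kappa^{-1}+h/\ell)\,\mathcal A(D')\le CR^{-1}\mathcal A(D').$$

Iterating over a fixed number of cubes shows that $\chi_Qu\simeq0$, which proves the claim in this case.

Now let $-C_1\kappa\le\mu\le\kappa$, and rescale lengths by $K$. The coefficients of $\tilde b$ then have bounded derivatives on $Q$, and the mesh size is $\asymp1/R$. Take concentric balls $D_0\Subset D_1\Subset D_2\Subset D$ of fixed radii, so small that $\tilde b$ is coercive on $H^1_0(D)$. Let $\zeta\in C_c^\infty(D)$ equal one on $D_2$. Define $e\in H_0^1(D)$ by

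$$\tilde b(e,v)=\tilde b(u,\zeta v)\qquad\text{for all }v\in H_0^1(D).$$

Then $\tilde u=u-e$ solves the homogeneous differential equation in $D_2$. Hence $\|\tilde u\|_{H^r(D_1)}\le C\|u\|_{H^1(D)}$.

For $g\in C_c^\infty(D_1)$, let $v\in H^1_0(D)$ solve the Dirichlet problem with data $g$. Then

$$|(e,g)|=|\tilde b(u,\zeta v-I_h(\zeta v))|\le CR^{-p}\|u\|_{H^1(D)}\|g\|_{H^{p-1}} .$$

Moreover, $\tilde b(\tilde u-u,v)=0$ for all $v\in V^h$ supported in $D_1$. Under this orthogonality, the interior estimate of Nitsche and Schatz [24] states that

$$\|\tilde u-u\|_{H^1(D_0)}\le C\big(R^{-p}\|\tilde u\|_{H^{p+1}(D_1)}+\|\tilde u-u\|_{H^{1-p}(D_1)}\big).$$

Its constant depends on the form only through ellipticity and bounds on finitely many derivatives of the coefficients. So $u\simeq\tilde u$ on $D_0$.

Undo the scaling and join these local approximations by a partition of unity at scale $1/K$. We obtain $\chi_Qw^{-1/2}u\simeq g$ in $L^2$, where $g$ is compactly supported in $Q$ and $\|g\|_{H^r(\mathbb T)}\le CK^{O(1)}\kappa^r$.

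For unresolved $\xi$ we have $\varphi_\xi=a_\xi e^{i\xi\cdot y}$. Therefore $|(g,\varphi_\xi)|\le CK^{O(1)}(\kappa/|\xi|)^r$, and the squares have a negligible sum over $|\xi|>\kappa R^{1/2}$. Bessel's inequality covers the remainder $\chi_Qw^{-1/2}u-g$.

(iii) Let $z_\alpha=P_\omega(\omega^{1/2}\psi_\alpha)$. Near $\operatorname{supp}\chi_0$ we have $\omega_0\le CR/K$. By (2.3) and (2.4),

$$|\mu|^j|c_\alpha|\le\|\mathcal B_\omega^jz_\alpha\|_\omega\le C_jR^{3j}$$

for every fixed $j$. Thus $|c_\alpha|\le C_jR^{-j}$. ∎

For $w=\omega$, define the coarse matrices

$$\mathbf H=Z_{\mathcal O}^*\mathcal B_\omega Z_{\mathcal O},\qquad \mathbf X=Z_{\mathcal O}^*Z_{\mathcal I}.$$

The atoms are redundant, so $\mathbf H$ has spurious eigenvalues. Part (b) of the next result shows that $\mathbf X$ does not see them.

**Proposition 3.5 (Counting formula).** Take $w=\omega$ in (a)–(c), and let $\mathbb 1_-$ be the indicator function of $(-\infty,0)$.

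(a) We have

$$\mathcal N(E)\simeq\mathcal N_{\rm loc}+\operatorname{tr}\big(Z_{\mathcal I}^*\mathbb 1_-(\mathcal B_\omega)Z_{\mathcal I}\big).$$

(b) If $|g|\le1$ and $\operatorname{Lip}g\le K^{O(1)}$, then

$$\mathbf X^*g(\mathbf H)\mathbf X\simeq Z_{\mathcal I}^*g(\mathcal B_\omega)Z_{\mathcal I}.$$

(c) $\|\mathbf H\|\le R^{10}$.

(d) Take $w=1$ and $E\in[K^2,4K^2]$. Let $v$ be an $L^2$-normalised finite element eigenfunction whose eigenvalue is within $3K$ of $E$. Then $Z_{\mathcal O}Z_{\mathcal O}^*v\simeq v$.

*Proof.* Let $(\mu_i,u_i)$ be orthonormal eigenpairs of $\mathcal B_\omega$, and put $c_{i\alpha}=(\omega^{-1/2}u_i,\psi_\alpha)$.

(a) Parseval's identity gives

$$\mathcal N(E)=\sum_{\mu_i<0}\ \sum_{\alpha\in\mathcal F_1}|c_{i\alpha}|^2 .$$

Wave atoms with $\delta_\alpha>R$ contribute negligibly, by Lemma 3.4(i),(ii). So do polynomial atoms outside $\mathcal I$, by (2.5).

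An atom with $\delta_\alpha<-R$ is resolved. By Lemma 3.4(i), we may extend its sum to all $i$. By (2.6), that sum is

$$\|P_\omega(\omega^{1/2}\psi_\alpha)\|_\omega^2\simeq\|\psi_\alpha\|^2 .$$

The remaining atoms form $\mathcal I$ and give the trace.

(b) Let $\Pi$ be the spectral projector of $\mathcal B_\omega$ for $|\mu|\le R^4$. Lemma 3.4(i),(iii) gives $Z_{\mathcal I}\simeq\Pi Z_{\mathcal I}$.

Let $|\mu_i|\le R^4$. Parseval's identity for $\mathcal F_2$, with Lemma 3.4(i),(ii) and (2.5), gives $|Z_{\mathcal O}^*u_i|^2\simeq1$. Since $0\le Z_{\mathcal O}Z_{\mathcal O}^*\le I$, it follows that $Z_{\mathcal O}Z_{\mathcal O}^*u_i\simeq u_i$. Hence $(\mathbf H-\mu_i)Z_{\mathcal O}^*u_i\simeq0$.

The spectral theorem gives $|(g(\mathbf H)-g(\mu))x|\le\operatorname{Lip}g\,|(\mathbf H-\mu)x|$. Thus $g(\mathbf H)Z_{\mathcal O}^*\Pi\simeq Z_{\mathcal O}^*g(\mathcal B_\omega)\Pi$, and

$$\mathbf X^*g(\mathbf H)\mathbf X\simeq Z_{\mathcal I}^*Z_{\mathcal O}Z_{\mathcal O}^*\Pi\,g(\mathcal B_\omega)Z_{\mathcal I}\simeq Z_{\mathcal I}^*g(\mathcal B_\omega)Z_{\mathcal I}.$$

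(c) If $c$ is supported on polynomial atoms, then (2.3) and (2.4) give $\|\mathcal B_\omega Z_{\mathcal O}c\|_\omega\le CR^9|c|$.

For a wave atom in $\mathcal O$, the computation in Lemma 3.4(i) gives

$$\mathcal P_\omega(\omega^{1/2}\psi_\alpha)=\omega^{1/2}\ell^{-d/2}f_\alpha e_\xi,\qquad \|f_\alpha\|_{C^r}\le CR^5 .$$

By (2.1), the Gram entries of these functions within one box are at most $CR^{10}(1+|\xi-\xi'|)^{-d-1}$. The Schur test, finite overlap and (2.6) give the bound $CR^5|c|$ for $c$ supported on wave atoms. Adding the two bounds proves (c).

(d) The function $v$ is an eigenfunction of $\mathcal B_\omega$ with $\mu=0$ when $k^2$ is replaced by its eigenvalue. This replacement changes each $\delta_\alpha$ by at most 3 and leaves the atoms unchanged. Lemma 3.4(i),(ii) with $w=1$, together with (2.5), gives $|Z_{\mathcal O}^*v|^2\simeq1$. We conclude as in (b). ∎

### 3.2 Fast application of the coarse matrices

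The next lemma is a version of the butterfly algorithm [18] with a bounded number of levels.

**Lemma 3.6.** Let $R\le\kappa\le K$. Let $S_1,S_2\subset[-C,C]^d$ have at most $\kappa^{d-1}R^{O(1)}$ points each. Suppose each set meets at most $t^{1-d}R^{O(1)}$ dyadic cubes of side $t$, for $1/\kappa\le t\le1$.

Let $\Phi(y,\zeta)$ be real, and let $\Phi$ and $f(y,\zeta)$ be computable in $O(1)$ operations. On products of occupied cubes of side $1/R$, suppose $\|\Phi\|_{C^r}\le C$ and $\|f\|_{C^r}\le CK^{O(1)}$.

Then the matrix $\mathcal K=fe^{i\kappa\Phi}$ on $S_1\times S_2$, and its adjoint, can be applied with negligible error in $\kappa^{d-1}R^{O(1)}$ operations.

*Proof.* Let $l_*$ be minimal with $R^{l_*}\ge\kappa$, so that $l_*\le\lceil1/\varepsilon\rceil$. At level $l=1,\dots,l_*$, pair each occupied $y$-cube $I$ of side $R^{-l}$ with each occupied $\zeta$-cube $J$ of side $R^{l-l_*-1}$. There are $\kappa^{d-1}R^{O(1)}$ such pairs.

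Let $y_I$ be the centre of $I$. Both sides are at most $1/R$, and $\kappa$ times their product is at most $1/R$. So for $y\in I$, the function $\zeta\mapsto\mathcal K(y,\zeta)e^{-i\kappa\Phi(y_I,\zeta)}$, rescaled from $J$ to a unit cube, has $r$-th derivatives $O(K^{O(1)}R^{-r})$.

Tensor interpolation of fixed high degree, with nodes $\zeta_s\in J$ and Lagrange polynomials $L_s$, now gives

$$\mathcal K(y,\zeta)\simeq\sum_s\mathcal K(y,\zeta_s)\,L_s(\zeta)\,e^{i\kappa(\Phi(y_I,\zeta)-\Phi(y_I,\zeta_s))}\qquad(y\in I,\ \zeta\in J).$$

Thus, for targets in $I$, any sources in $J$ can be replaced by $O(1)$ sources in $J$. Their $\ell^1$ norm grows by at most a constant factor.

At level 1, do this with the given sources. For a pair $(I,J)$ at the next level, do it with the sources already attached to the parent of $I$ and the children of $J$. At the last level there are only $R^{O(1)}$ cubes $J$, and we evaluate directly.

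Each level has the stated cost. Since the number of levels is bounded, the total error is negligible. Reversing these linear steps applies the adjoint. ∎

**Proposition 3.7 (Fast products).** Let $w\in\{1,\omega\}$, $j\in\{0,1,2\}$ and $\mathcal J,\mathcal J'\in\{\mathcal I,\mathcal O\}$. A set-up of $K^dR^{O(1)}$ operations gives $\mathcal N_{\rm loc}$ with negligible error. After it, $Z_{\mathcal J'}^*\mathcal B_w^jZ_{\mathcal J}$ and its adjoint can be applied with negligible error in $K^{d-1}R^{O(1)}$ operations. The map actually applied is a fixed matrix, which is Hermitian if $\mathcal J=\mathcal J'$.

*Proof.* *Step 1: the local bases.* By the proof of Lemma 2.5, we may discard the entries of $G$ with $|\xi-\xi'|>R$ and truncate the binomial series at a fixed order. The trapezoidal rule with $R^2$ points per direction gives the retained entries with negligible error.

So each column of $G^{-1/2}$ costs $R^{O(1)}$ operations and has bandwidth $O(R)$. The same rule gives $\|\psi_\alpha\|^2=\int_{\mathbb T}\chi_Q^2|a_\xi|^2$. By (2.2), only $O(K^d)$ atoms are needed.

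*Step 2: entries near $\Sigma$.* Consider an atom that is not a wave atom of a large box. By (2.4), its row and column have only $R^{O(1)}$ non-negligible entries. These involve atoms whose supports have diameter $O(R^7/K)$.

Each such entry is obtained by quadrature of fixed high order on $R^{O(1)}$ elements and by $O(\log^2K)$ local products with the finite element matrices. We store these $K^{d-1}R^{O(1)}$ entries.

*Step 3: entries between large boxes.* By (2.6), these entries equal $\langle\mathcal P_w^j(w^{1/2}\psi_\alpha),w^{1/2}\psi_{\alpha'}\rangle_w$ up to negligible errors. Only overlapping boxes $Q,Q'$ contribute.

Factor out the two banded matrices from Step 1, and use the coordinate $y$ of $Q$ for both boxes. It remains to apply a matrix with entries

$$\int f_\xi\,\overline{f'_{\xi'}}\,e^{i\Psi}\,dy,\qquad \Psi=\phi_\xi-\phi'_{\xi'} . \tag{3.1}$$

The amplitudes are explicit and compactly supported. They are smooth in $y$ and in the frequency divided by $\kappa$, with derivatives $O(K^{O(1)})$. The frequencies, also measured in the scale of $Q$, lie in shells of radius $\asymp\kappa$ and thickness $O(R^5)$. On the common support, Lemma 2.5(ii) gives

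$$\hat A\nabla\phi_\xi\cdot\nabla\phi_\xi-\hat A\nabla\phi'_{\xi'}\cdot\nabla\phi'_{\xi'}=O(\kappa R^5)\quad\text{in }C^r. \tag{3.2}$$

Split the frequencies into $O(1)$ cubes of side $c_0\kappa$, with $c_0$ a small constant. We have $\nabla\Psi=\xi-\xi'+O(\kappa/R)$. So by (2.1), cubes at distance at least $c_0\kappa$ give negligible entries.

For a remaining pair of cubes, put

$$D=\kappa^{-1}\hat A(\nabla\phi_\xi+\nabla\phi'_{\xi'}).$$

This field is within $O(c_0+1/R)$ of a fixed vector of length $\asymp1$. After relabelling the coordinates, $|D_1|\ge c$ for all $y,\xi,\xi'$ belonging to this pair. Since $\hat A$ is symmetric, (3.2) says that

$$D\cdot\nabla\Psi=O(R^5)\quad\text{in }C^r. \tag{3.3}$$

*Step 4: quadrature on slices.* Choose $C_1$ with $|\nabla\Psi|\le C_1\kappa/2$. Apply to (3.1) the trapezoidal rule on the lattice

$$R^{-6}\mathbb Z\times(C_1\kappa)^{-1}\mathbb Z^{d-1}.$$

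By Poisson summation, the error is the sum of the integrals (3.1) with $\Psi$ replaced by $\Psi-\nu\cdot y$, over all non-zero $\nu$ in the dual lattice.

If $|\nu|\ge C_1\kappa$, use (2.1) in the direction of $\nu$. Otherwise $\nu=(\nu_1,0)$ with $|\nu_1|\ge R^6$. In that case (3.3) gives

$$D\cdot(\nabla\Psi-\nu)=-\nu_1D_1+O(R^5).$$

This has modulus at least $c|\nu|$ and derivatives $O(|\nu|)$, so (2.1) applies along $D$. In both cases the integral is $O(K^{O(1)}|\nu|^{-r})$. The quadrature error is therefore negligible.

*Step 5: summation.* The rule factors each block into three maps: evaluation of $\sum c_\xi f_\xi e_\xi$ at the nodes, multiplication by the weights, and the adjoint evaluation for $Q'$.

The nodes lie on $O(R^6)$ hyperplanes. The points $\xi/\kappa$ lie within $O(R^5/\kappa)$ of an ellipsoid. Both sets therefore satisfy the hypotheses of Lemma 3.6, with $\Phi(y,\zeta)=\kappa^{-1}\phi_{\kappa\zeta}(y)$. A block costs $\kappa^{d-1}R^{O(1)}$ operations, and (2.2) gives the total.

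All steps are linear. If $\mathcal J=\mathcal J'$, we average the resulting matrix with its adjoint. ∎

## 4 Proof of the main result

*Proof of Theorem 3.1.* By Lemma 2.3 and Proposition 3.7, each coarse spectrum used below costs $K^{2d-2}R^{O(1)}$ operations. Since $d\le2d-2$, this also covers the set-up.

*Step 1: part (a).* We prove it for all $K/2\le k\le5K/2$. Take $w=\omega$ and $\gamma=K^{-M-1}\inf\omega$. Let $g=1$ on $(-\infty,-\gamma]$ and $g=0$ on $[\gamma,\infty)$, with $g$ linear in between.

Put $\mathbf W=\mathbf X\mathbf X^*$ and $t_i=|Z_{\mathcal I}^*u_i|^2\in[0,1]$. Proposition 3.5(a),(b) gives

$$\nu_*:=\mathcal N_{\rm loc}+\operatorname{tr}(g(\mathbf H)\mathbf W)\simeq\mathcal N(E)+\sum_it_i\big(g(\mu_i)-\mathbb 1_-(\mu_i)\big). \tag{4.1}$$

The right-hand side lies between $\#\{\mu_i<-\gamma\}$ and $\#\{\mu_i<\gamma\}$. These are the negative indices of $\mathbf B+\gamma K\mathbf S_\omega$ and $\mathbf B-\gamma K\mathbf S_\omega$. Since $\gamma K\mathbf S_\omega\le K^{-M}\mathbf S$, both lie between $\mathcal N(E-K^{-M})$ and $\mathcal N(E+K^{-M})$. It therefore suffices to compute $\nu_*$ to within $1/4$ and round.

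Let $\Gamma'=g$ and $F(t)=\operatorname{tr}\Gamma(\mathbf H+t\mathbf W)$. Then $F'(t)=\operatorname{tr}(g(\mathbf H+t\mathbf W)\mathbf W)$.

Hermitian matrices satisfy $\|g(\mathbf F_1)-g(\mathbf F_2)\|_F\le\operatorname{Lip}g\,\|\mathbf F_1-\mathbf F_2\|_F$, as one sees by taking entries between their eigenbases. Since $\|\mathbf W\|_F^2\le m$,

$$|F'(t)-F'(0)|\le tm/\gamma .$$

For $t=\gamma/(10m)$, the quotient $(F(t)-F(0))/t$ is thus within $1/10$ of the required trace. It is obtained with negligible error from the spectra of $\mathbf H$ and $\mathbf H+t\mathbf W$.

*Step 2: part (b).* Use (a) with $M+1$ in place of $M$. If $\nu\ge j$, then $\lambda_{h,j}<E+K^{-M-1}$. If $\nu<j$, then $\lambda_{h,j}\ge E-K^{-M-1}$. Hence $O(\log K)$ bisection steps suffice.

*Step 3: a test for spurious eigenvalues.* For part (c), take $w=1$ and $Z=Z_{\mathcal O}$. Call the eigenvalues $(\lambda_{h,j}-E)/K$ of $\mathcal B_1$ the *true values*. Define $\mathbf H_1=Z^*\mathcal B_1Z$ and

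$$\mathbf U=Z^*\mathcal B_1^2Z-\mathbf H_1^2+I-Z^*Z=Z^*\mathcal B_1(I-ZZ^*)\mathcal B_1Z+(I-Z^*Z).$$

Both terms on the far right are positive semidefinite. Proposition 3.7 applies to $\mathbf H_1+t\mathbf U$.

Let $(x,v)$ be a normalised eigenpair of $\mathcal B_1$ with $|x|\le3$. By Proposition 3.5(d),

$$(\mathbf H_1+t\mathbf U-x)Z^*v\simeq0\qquad(0\le t\le1). \tag{4.2}$$

Moreover, $Z^*$ preserves the inner products of these eigenvectors up to negligible errors.

Conversely, suppose $(\mathbf H_1+t\mathbf U)c=xc$ with $|c|=1$ and $c^*\mathbf Uc\le\theta$. Then

$$(\mathcal B_1-x)Zc=(I-ZZ^*)\mathcal B_1Zc-tZ\mathbf Uc,$$

and therefore

$$\|(\mathcal B_1-x)Zc\|\le(1+\|\mathbf U\|^{1/2})\,\theta^{1/2}. \tag{4.3}$$

Fix $\eta=K^{-M'}$, with $M'$ chosen below. Compute the spectrum of $\mathbf H_1$. Draw $t$ uniformly from $[0,1]$ and compute the spectrum of $\mathbf H_1+t\mathbf U$. *Accept* each value of the second list that lies within $\eta$ of the first list.

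Let $S$ be the $2\eta$-neighbourhood of the first list, and let $x_i(t)$ be the ordered eigenvalues of $\mathbf H_1+t\mathbf U$. They are non-decreasing and Lipschitz in $t$, so

$$\int_0^1\sum_i\mathbb 1_S(x_i(t))\,x_i'(t)\,dt\le m|S|\le4m^2\eta .$$

By analytic perturbation theory, for almost every $t$ there is an orthonormal eigenbasis with $x_i'(t)=c_i^*\mathbf Uc_i$. By Markov's inequality, with probability at least $1-K^{-M}$,

$$\sum_{i\text{ accepted}}c_i^*\mathbf Uc_i\le\theta:=4m^2K^M\eta .$$

On this event the accepted vectors $Zc_i$ satisfy (4.3). Their Gram matrix is at least $(1-\theta)I$, because $I-Z^*Z\le\mathbf U$.

*Step 4: part (c).* Apply Lemma 2.4 to (4.2) and (4.3). There is $\eta'=K^{O(1)}\eta^{1/2}$, with the exponent independent of $M'$, for which the following statements hold with multiplicities.

- Any $r$ true values in $[-3,3]$ have at least $r$ accepted values within $\eta'$ of them. Indeed, the second spectrum has $r$ values negligibly close to them, and each true value is negligibly close to the first spectrum.
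- Any $r$ accepted values have at least $r$ true values within $\eta'$ of them.

Choose $M'$ so that $\theta\le\frac12$ and $\eta'\le\min\{K^{-M-1},1/(100m)\}$. Select $x_-\in[-1,-\frac12]$ and $x_+\in[\frac32,2]$ at distance at least $1/(10m)$ from the second list. No true value is then within $1/(20m)$ of $x_\pm$.

Apply the two statements to the smallest $r$ true values, and to the smallest $r$ accepted values, in $[x_-,x_+]$. The two ordered lists in this interval have the same length and differ entrywise by at most $\eta'$. Step 1, with a sufficiently large exponent, gives $\mathcal N(E+Kx_-)$ exactly, and hence all the indices. This proves (c).

Covering $[K^2,4K^2]$ by $\lceil3K\rceil$ windows proves the last assertion. ∎

*Proof of Theorem 3.2.* *Step 1: few small eigenvalues.* Take $w=\omega$, and note that $\omega$ does not depend on $E$.

For almost every $E$, the number $\#\{|\mu_i|\le t\}$ is the difference of the eigenvalue counts below $E$ for the two pencils $(\mathbf A\mp tK\mathbf S_\omega,\mathbf S)$. Integrating in $E$ gives the difference of their traces:

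$$\int_{\mathbb R}\#\{|\mu_i|\le t\}\,dE=2tK\operatorname{tr}(\mathbf S^{-1}\mathbf S_\omega)\le CtKh^{-d}\int_\Omega\omega^{-1}\le CtK^{d+1}R^{d+1}\log K .$$

Put $D_*=K^{d-1}R^{d+3}$. Let $\mathcal E$ consist of those $E\in[K^2,4K^2]$ for which $\#\{|\mu_i|\le t\}\ge D_*t/2$ for some $t=2^l/D_*$ with $l\ge0$. Only $O(\log K)$ values of $l$ can occur. By Markov's inequality,

$$|\mathcal E|\le CK^2R^{-2}\log^2K\le K^{2-\varepsilon}.$$

For $E\notin\mathcal E$ we have $\#\{|\mu_i|\le t\}\le D_*t$ for all $t>0$. Consequently

$$\sum_ie^{-|\mu_i|/s}\le D_*s\qquad(s>0). \tag{4.4}$$

*Step 2: a telescoping sum.* Let $s_l=2^{-l}R^{10}$ and $g_l(\mu)=(1+e^{\mu/s_l})^{-1}$. Let $l_*$ be minimal with $D_*s_{l_*}\le1/10$.

Formula (4.1) holds with $g=g_{l_*}$. By (4.4), the number $\mathcal N_{\rm loc}+\sum_{l=0}^{l_*}\operatorname{tr}\mathbf F_l$ is then within $1/9$ of $\mathcal N(E)$, where

$$\mathbf F_0=\mathbf X^*g_0(\mathbf H)\mathbf X,\qquad \mathbf F_l=\mathbf X^*(g_l-g_{l-1})(\mathbf H)\mathbf X\quad(l\ge1).$$

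We have $\|\mathbf F_0\|_F^2\le b_0:=m$. Also $|g_l-g_{l-1}|\le e^{-|\mu|/s_{l-1}}$. Hence Proposition 3.5(b) and (4.4) give $\|\mathbf F_l\|_F^2\le b_l:=1+D_*s_l$ for $l\ge1$.

*Step 3: sampling.* For a vector $z$ of independent random signs, $z^*\mathbf F_lz$ has mean $\operatorname{tr}\mathbf F_l$ and variance at most $2b_l$. Average $\lceil100(l_*+1)b_l\rceil$ independent samples on level $l$.

The total variance is at most $1/50$. So the sampling error is at most $1/3$ with probability greater than $3/4$, and rounding then gives $\mathcal N(E)$. The median of $O(\log K)$ repetitions fails with probability at most $K^{-M}$.

*Step 4: cost and perturbations.* The function $g_l$ is analytic and bounded by one for $|\operatorname{Im}\mu|\le s_l$. Its Chebyshev interpolant of degree $O(2^l\log K)$ therefore has negligible error on $[-R^{10},R^{10}]$. By Proposition 3.5(c), this interval contains the spectrum of $\mathbf H$.

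Up to logarithmic factors, the number of coarse products is

$$\sum_{l=0}^{l_*}2^lb_l\le m+2^{l_*+1}+l_*D_*R^{10}\le K^{d-1}R^{O(1)} .$$

Proposition 3.7 now gives the stated cost.

An error made in one step of the Chebyshev recurrence is propagated by a Chebyshev polynomial of the second kind, whose norm is at most its degree plus one. The degrees, the Chebyshev coefficients and $m$ are all bounded by absolute powers of $K$. Relative errors $K^{-N_0}$ in the products therefore change the estimate by $o(1)$ once the absolute constant $N_0$ is large enough. ∎
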